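# A Short Proof of the Directed Information Lower Bound for Prefix-free Coding in LQG Control with Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter concerns Linear Quadratic Gaussian (LQG) control over a noiseless binary channel. The encoder and controller may be randomized, and they share an IID dither that is independent of the plant's initial state and noise. Cuvelier, Tanaka, and Heath proved that if the codewords are prefix-free, either outright or given what the decoder knows, then their total expected length is at least the directed information from the states to the controls. We prove this theorem at full strength with one three-line chain of inequalities, using only textbook facts about mutual information and prefix codes. The proof tracks what the controller knows about the plant's noise, and it needs no data processing inequality between directed informations. The same chain recovers the weaker bound known for codewords without prefix constraints.

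## I. Introduction

In this letter, we give a short proof of the main theorem of [1]. That theorem bounds the bitrate of prefix-free feedback from below by the directed information (DI) from a plant's state to its control input. It allows the encoder and decoder to share randomness, and so it applies to schemes built on dithered quantizers.

In a feedback loop, the state depends on earlier controls, and hence on the dither and on the controller's own random choices. The initial state and the process noise have no such dependence, so we measure information about them instead. The DI is at most what the controls reveal about this noise. The controls reveal no more than the controller knows, and the controller learns about the noise only through the bits it receives. These three observations are the three lines of the proof.

### A. Literature Review

DI lower bounds on the rate of prefix-free feedback were proposed in [2] for SISO plants and in [3] for MIMO plants. The least DI compatible with a given LQG cost was computed in [4]. Derpich and Østergaard [5] found that the original converse argument is invalid under shared randomness, and repaired it using the directed data processing inequalities of [6].

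The proof in [1] covers randomized policies and two notions of prefix-freeness. It first inserts a virtual codec to bound the rate by a causally conditioned DI from states to codewords. It then proves a data processing inequality by telescoping differences of mutual informations. The telescoping method was recently carried over to multiple sensors in [7].

The shortest related argument we know is that of Atay, Chandrasekaran, and Kostina [8, Prop. 1]. It allows nonlinear plants, but it has no shared randomness and its codebooks depend only on past codewords. It does not prove the theorem of [1]: Section III-A shows that two of its steps are false in the presence of a dither.

The work closest to ours in method is that of Derpich, Silva, and Østergaard [9], a precursor of [6]. Our first line, which bounds a DI by a mutual information with exogenous signals, is the inequality in [9, Thm. 1]. Mutual information with the initial state and disturbances was used earlier in [10]. Our other two lines are the familiar argument that a protocol's transcript reveals no more information than the number of bits sent (see, e.g., [11]). We claim neither ingredient as new, and we prove both.

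### B. Our contributions

1. We show that these two ingredients fit together directly once the dither and the controls are kept in the transcript, in chronological order. This proves [1, Thm. 1] without the directed data processing inequality on which [1] and [5] rely.
2. We compare the proof with its predecessors. It uses the chain rule twice, against four times in [1] and three times in the dither-free argument of [8].

### C. Notation

Random variables are in boldface, $\mathbf x^t=(\mathbf x_0,\dots,\mathbf x_t)$, and $\mathbf x^{-1}$ is empty. The length of a string $a\in\{0,1\}^*$ is $\ell(a)$. Logarithms are binary and all alphabets are standard Borel. Massey's DI [12] is

$$
I(\mathbf x^T\to\mathbf u^T)=\sum_{t=0}^T I(\mathbf x^t;\mathbf u_t\mid\mathbf u^{t-1}). \tag{1}
$$

We use the following textbook facts [13], [14, Thms. 5.2.2 and 5.3.1]. They hold with values in $[0,\infty]$.

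- *Chain rule:* $I(\mathbf p;\mathbf q^n)=\sum_{k=0}^n I(\mathbf p;\mathbf q_k\mid\mathbf q^{k-1})$.
- *Monotonicity:* $I(f(\mathbf p,\mathbf r);\mathbf q\mid\mathbf r)\le I(\mathbf p;\mathbf q\mid\mathbf r)$ for measurable $f$, and likewise in the second argument.
- *Independence:* $I(\mathbf p;\mathbf q\mid\mathbf r)=0$ if the law of $\mathbf q$ given $(\mathbf p,\mathbf r)$ does not depend on $\mathbf p$.
- *Entropy bound:* $I(\mathbf p;\mathbf a\mid\mathbf r)\le H(\mathbf a\mid\mathbf r)$ if $\mathbf a$ is discrete.
- *Source coding bound:* $H(\mathbf a)\le\mathbb E[\ell(\mathbf a)]$ if $\mathbf a$ is a random binary string with prefix-free support.

## II. System Model and Problem Formulation

The model is that of [1]. The plant obeys

$$
\mathbf x_{t+1}=A_t\mathbf x_t+B_t\mathbf u_t+\mathbf w_t, \tag{2}
$$

where $\mathbf x_0\sim\mathcal N(0,X_0)$ with $X_0\succeq0$, and the $\mathbf w_t$ are IID $\mathcal N(0,W)$ with $W\succ0$. The dither $\{\mathbf d_t\}$ is IID with an arbitrary marginal. The initial state, the process noise, and the dither are mutually independent.

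At time $t$, both ends of the channel first observe $\mathbf d_t$. The encoder then draws a codeword $\mathbf a_t\in\{0,1\}^*$ from a kernel $\mathbb P_{\mathrm E}$. The controller receives it and draws $\mathbf u_t$ from a kernel $\mathbb P_{\mathrm C}$. Finally, $\mathbf w_t$ is drawn and the plant moves. Both kernels may vary with $t$. The joint law up to time $T$ is

$$
\mathbb P[\mathbf x_0]\prod_{t=0}^T \mathbb P[\mathbf d_t]\;
\mathbb P_{\mathrm E}[\mathbf a_t\mid\mathbf a^{t-1},\mathbf d^t,\mathbf x^t]\;
\mathbb P_{\mathrm C}[\mathbf u_t\mid\mathbf a^t,\mathbf d^t,\mathbf u^{t-1}]\;
\mathbb P[\mathbf w_t]. \tag{3}
$$

This is the one-step factorization [1, (5)] multiplied out over time.

The design problem is to minimize the bitrate $\frac1{T+1}\sum_{t=0}^T\mathbb E[\ell(\mathbf a_t)]$ over the two policies, subject to a prefix constraint and to

$$
\frac1{T+1}\sum_{t=0}^T\mathbb E\big[\lVert\mathbf x_{t+1}\rVert_Q^2+\lVert\mathbf u_t\rVert_R^2\big]\le\gamma, \tag{4}
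$$

where $Q\succeq0$ and $R\succ0$.

## III. Lower Bounds

### A. Directed information lower bound

Write $\mathbf s_t=(\mathbf a^{t-1},\mathbf d^t,\mathbf u^{t-1})$ for what the decoder knows just before $\mathbf a_t$ arrives. The two prefix constraints of [1] are as follows.

*Assumption 1.* The support of $\mathbf a_t$ is prefix-free.

*Assumption 2.* For almost every $s$, the support of the law of $\mathbf a_t$ given $\mathbf s_t=s$ is prefix-free.

In [1], Assumption 2 is imposed for every $s$, which is more than we need. Assumption 1 implies Assumption 2, because for almost every $s$ the conditional law is concentrated on the support of $\mathbf a_t$.

**Theorem 1** ([1, Thm. 1]). *Consider a system satisfying (2) and (3). If Assumption 1 or Assumption 2 holds at each $t\le T$, then*

$$
\frac1{T+1}\sum_{t=0}^T\mathbb E[\ell(\mathbf a_t)]\ \ge\ \frac1{T+1}\,I(\mathbf x^T\to\mathbf u^T). \tag{5}
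$$

*Proof.* Let $\mathbf z=(\mathbf x_0,\mathbf w^T)$ be the plant's noise, and let $\mathbf y=(\mathbf d_0,\mathbf a_0,\mathbf u_0,\dots,\mathbf d_T,\mathbf a_T,\mathbf u_T)$ be the controller's transcript. The factors $\mathbb P[\mathbf w_t]$ in (3) are unconditional, so they can be moved to the front. Thus $\mathbf z$ may be drawn first, followed by the entries of $\mathbf y$ in order, each from its kernel in (3). With sums over $0\le t\le T$,

$$
I(\mathbf x^T\to\mathbf u^T)\ \le\ \sum_t I(\mathbf z;\mathbf u_t\mid\mathbf u^{t-1})\ =\ I(\mathbf z;\mathbf u^T) \tag{6}
$$

$$
\le\ I(\mathbf z;\mathbf y)\ =\ \sum_t I(\mathbf z;\mathbf a_t\mid\mathbf s_t) \tag{7}
$$

$$
\le\ \sum_t H(\mathbf a_t\mid\mathbf s_t)\ \le\ \sum_t\mathbb E[\ell(\mathbf a_t)]. \tag{8}
$$

In (6), the inequality holds because (2) makes $\mathbf x^t$ a function of $(\mathbf z,\mathbf u^{t-1})$. The equality is the chain rule.

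In (7), the inequality holds because $\mathbf u^T$ is part of $\mathbf y$. The equality is the chain rule over the entries of $\mathbf y$. The entries preceding $\mathbf a_t$ make up $\mathbf s_t$, which gives the terms shown. The entries $\mathbf d_t$ and $\mathbf u_t$ contribute zero, since their kernels $\mathbb P[\mathbf d_t]$ and $\mathbb P_{\mathrm C}[\mathbf u_t\mid\mathbf a^t,\mathbf d^t,\mathbf u^{t-1}]$ do not involve $\mathbf z$.

In (8), the first inequality is the entropy bound. The second is the source coding bound, applied given $\mathbf s_t=s$ and averaged over $s$. Dividing by $T+1$ gives (5). ∎

Nothing is subtracted in (6)–(8), so no finiteness conditions are needed. The proof also makes no use of linearity or Gaussianity. It holds verbatim for any measurable dynamics $\mathbf x_{t+1}=f_t(\mathbf x^t,\mathbf u^t,\mathbf w_t)$ and any noise marginals in (3).

*Comparison with earlier proofs.* The table counts the steps of each argument as written. The count for [8] includes the chain rule inside Massey's inequality $I(\mathbf a^T\to\mathbf u^T)\le I(\mathbf a^T;\mathbf u^T)$, which that proof cites.

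| Proof | Covers Theorem 1 | Chain rule expansions | Conditional independences | Other devices |
|---|---|---|---|---|
| [1, Lemmas 2, 3] | yes | 4 | 3 | virtual codec, telescoping differences |
| [8, Prop. 1] | no | 3 | 1 | intermediate DI |
| (6)–(8) | yes | 2 | 2 (1 without dither) | noise drawn first |

The data processing inequality of [9, Thm. 6] also rests on mutual information with the noise. However, it must relate that quantity back to a causally conditioned DI, and this conversion alone takes four chain rule expansions [9, (46)–(54)]. Line (8) goes straight to the codeword entropies and avoids the conversion.

The argument of [8] begins with $I(\mathbf x^t;\mathbf u_t\mid\mathbf u^{t-1})\le I(\mathbf a^t;\mathbf u_t\mid\mathbf u^{t-1})$ and ends with $H(\mathbf a^T)\le\sum_t\mathbb E[\ell(\mathbf a_t)]$. Both are correct in its setting, and both can fail under the hypotheses of Theorem 1.

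- For the first, take a scalar plant with $X_0>0$ and a dither of fair bits. Let $\mathbf b$ be the indicator of $\mathbf x_0>0$. Set $\mathbf u_0=\mathbf a_0=\mathbf b\oplus\mathbf d_0$, let $\mathbf a_1$ be constant, and set $\mathbf u_1=\mathbf a_0\oplus\mathbf d_0=\mathbf b$. At $t=1$ the left side equals $1$. The right side equals $0$, even if it is also conditioned on the dither.
- For the second, let $T=0$ and let $\mathbf a_0=\mathbf d_0$ be uniform on the six strings of length one or two. Assumption 2 holds, yet $H(\mathbf a_0)=\log 6>5/3=\mathbb E[\ell(\mathbf a_0)]$.

*Codewords without prefix constraints.* Prefix-freeness entered only in the last inequality of (8). Replacing that step gives the second bound of [1]. For $\lambda\ge0$, let

$$
\theta(\lambda)=\lambda+(1+\lambda)\log(1+\lambda)-\lambda\log\lambda ,
$$

with $\theta(0)=0$. Since $\theta'(\lambda)=1+\log(1+1/\lambda)$, the function $\theta$ is a concave increasing bijection of $[0,\infty)$. Set $\theta^{-1}(\infty)=\infty$.

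**Corollary 2** ([1]). *Every system satisfying (2) and (3), with or without prefix constraints, satisfies*

$$
\frac1{T+1}\sum_{t=0}^T\mathbb E[\ell(\mathbf a_t)]\ \ge\ \theta^{-1}\!\left(\frac{I(\mathbf x^T\to\mathbf u^T)}{T+1}\right). \tag{9}
$$

*Proof.* We may assume that every $\lambda_t=\mathbb E[\ell(\mathbf a_t)]$ is finite. We use the standard estimate for one-to-one codes (cf. [15]). There are $2^k$ strings of length $k$, so $H(\mathbf a_t\mid\ell(\mathbf a_t))\le\lambda_t$. The geometric law maximizes entropy on the nonnegative integers for a given mean, so $H(\ell(\mathbf a_t))\le\theta(\lambda_t)-\lambda_t$. Hence $H(\mathbf a_t\mid\mathbf s_t)\le H(\mathbf a_t)\le\theta(\lambda_t)$. Using this as the last step of (8), and then concavity,

$$
\frac{I(\mathbf x^T\to\mathbf u^T)}{T+1}\le\frac1{T+1}\sum_t\theta(\lambda_t)\le\theta\Big(\frac1{T+1}\sum_t\lambda_t\Big).
$$

Applying $\theta^{-1}$ gives (9). ∎

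### B. Rate Distortion Formulation

The consequence for the design problem is the same as in [1]. By (3), $\mathbf w_t$ is independent of $(\mathbf x^t,\mathbf u^t)$. The joint law of the states and controls is therefore generated by the plant (2) together with the induced kernels $\mathbb P[\mathbf u_t\mid\mathbf x^t,\mathbf u^{t-1}]$. By Theorem 1, any policies that meet (4) and either prefix constraint have bitrate at least

$$
\inf\ \frac1{T+1}\,I(\mathbf x^T\to\mathbf u^T), \tag{10}
$$

where the infimum is over all sequences of kernels $\mathbb P[\mathbf u_t\mid\mathbf x^t,\mathbf u^{t-1}]$ that meet (4). Because (5) holds for every $T$, the statement remains true when the bitrate, the cost, and the normalized DI are replaced by their upper limits as $T\to\infty$. Semidefinite programs for these optimizations are developed in [4].

## IV. Conclusion

The DI lower bound for prefix-free feedback with a shared, independent dither follows from two chain rule expansions against the plant's noise. One runs over the controls, and the other over the controller's whole transcript. In the second expansion, the dither and the controller's randomization drop out for the same reason: given the transcript so far, neither depends on the noise. Only the codewords remain, each conditioned on exactly the side information that Assumption 2 allows its codebook to use.
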